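# Sharp thresholds and optimal rates for maximin Latin hypercube designs of run size n = km

Claude

*Autonomous unpublished manuscript*

**Abstract.** Experiments with quantitative-sequence factors call for Latin hypercube designs with $m$ factors and $n=km$ runs whose smallest $L_1$-distance is close to the average distance. For every fixed $k\ge4$, we show that the best ratio of the two is $1-\Theta(m^{-2/3})$. For $k\le3$, the ratio $1-O(m^{-0.745})$ is attainable. We also locate a sharp threshold for near-equidistance. If $n/m\ge1$ stays a fixed amount below $\pi^2/6$, all distances can agree within a factor $1+O(m^{-0.73})$. If it stays a fixed amount above, some distance differs from the average by a fraction of order at least $m^{-1/2}$. These results hold for all large $m$. The constructions concern the quantitative design alone and do not impose marginal coupling.

## 1 Introduction

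When components are added one after another, as in combination drug therapy, the response can depend on their doses as well as their order. Wang, Liu and Xiao (2025) design such quantitative-sequence (QS) experiments for $m$ components and $n=km$ runs. A QS design $D=(X,O)$ has a sequence part $O$ and a quantitative part $X$, which should be a Latin hypercube design (LHD) with a large minimum distance. The usual benchmark is the average distance between runs (Zhou and Xu, 2015).

For $n=m$ and special values of $m$, Wang, Liu and Xiao reach a fraction $1-O(1/m)$ of this benchmark. For $n=km$, their guarantee is about $1/k$ of it. They show that this is essentially optimal for $k=2$ under their requirements on $O$, and they ask about other values of $m$ and about $k\ge3$.

Algebraic constructions of maximin designs include those of Xiao and Xu (2017), Wang, Xiao and Xu (2018), and Li, Liu and Tang (2021). The best of these have sizes tied to primes. For arbitrary sizes, a random LHD loses a fraction $O(\sqrt{\log n/m})$ of the benchmark. To our knowledge, the order of the smallest possible loss has not been determined for any fixed $k\ge2$.

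Little is known about equidistant LHDs either. Li and Ganesh (2026) note that they need $n=O(m\log m)$, by a theorem of Alon and Pudlák (2003), and ask how the imbalance of the distances changes as $m$ grows towards $n$. No linear bound holds for general equidistant sets in the $L_1$-norm (*Kusner's conjecture is false for $p=1$*, 2026).

The closest results belong to coding theory. The exponent $2/3$ governs binary and spherical codes just outside the Plotkin range (Sidelnikov, 1971; Tietäväinen, 1980; Levenshtein, 1998; Balla, 2023). Those bounds use the rank of a Gram matrix. For the $L_1$-distance of an LHD that rank need not be small, and we use the spectrum of a single column in its place. This is where $\pi^2/6$ enters.

Table 1 lists the main results. Here $\varepsilon$ is the smallest possible relative shortfall of the minimum distance from the average, and $\sigma$ is the smallest possible maximum relative deviation from the average.

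**Table 1.** Results as $m\to\infty$, for fixed $\delta>0$ and $\alpha\ge3/2$.

| Run size | Result | Theorems |
|---|---|---|
| $m\le n\le(\pi^2/6-\delta)m$ | $\sigma=O(m^{-0.73})$ | 2 |
| $n\ge(\pi^2/6+\delta)m$ | $\sigma\ge c_\delta m^{-1/2}$ and $\varepsilon\ge c_\delta/m$ | 1 |
| $m\le n\le(\pi^2/3-\delta)m$ | $\varepsilon=O(m^{-0.745})$ | 4 |
| $4m\le n\le m^{4/3}/20$ | $\varepsilon=\Theta(m^{-2/3})$ | 1, 3 |
| $m^{3/2}\le n\le m^{\alpha}$ | $\varepsilon=\Theta(m^{-1/2})$ | 1, 3 |

The lower bounds apply to every QS design whose quantitative part is an LHD. The constructions leave out marginal coupling. For fixed $k\ge2$, some such concession is unavoidable: Proposition 1 shows that coupling together with a nearly maximal Hamming distance costs a constant fraction of the benchmark.

Section 2 gives the criteria and the bounds. Section 3 constructs nearly equidistant designs, Section 4 treats the run sizes $n=km$, and Section 5 discusses what remains open. Appendix A states the results that we quote, and Appendix B contains the proofs.

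## 2 Optimality criteria and bounds for the quantitative design X

### 2.1 Criteria

An LHD $X(n,m)$ is an $n\times m$ matrix whose columns are permutations of $1,\dots,n$. Let $d_{ij}$ be the $L_1$-distance between runs $i$ and $j$. The maximin criterion (Johnson, Moore and Ylvisaker, 1990) seeks to maximize $d_1(X)=\min_{i\ne j}d_{ij}$. Every LHD has the same average distance, $\bar d=(n+1)m/3$. Define

$$
\varepsilon(n,m)=1-\max_X\frac{d_1(X)}{\bar d},\qquad
\sigma(n,m)=\min_X\max_{i\ne j}\left|\frac{d_{ij}}{\bar d}-1\right|.
$$

Using $\lfloor\bar d\rfloor$ as the benchmark changes these quantities by only $O(1/(nm))$.

Asymptotic statements refer to $m\to\infty$ and are uniform in $n$ over the stated range. Implied constants may depend on $\delta$ and $\alpha$. We write $C$ for an absolute constant and $\mathbf 1$ for a vector of ones.

### 2.2 Bounds beyond the average distance

A fraction of about $6/\pi^2$ of each column's contribution to the distances lies along one direction. The following lemma makes this precise.

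**Lemma 1.** *Consider $N>m$ runs with $m$ factors, where each factor takes $N$ distinct integer values. Let $\mathcal D$ be their matrix of $L_1$-distances. Then $-\mathcal D$ is positive semidefinite on $\mathbf 1^\perp$, and there are orthonormal vectors $v_1,\dots,v_m\in\mathbf 1^\perp$ with*

$$
\sum_{l=1}^m v_l^\top\mathcal Dv_l\le-\frac{2mN^2}{\pi^2}.
$$

Put $\kappa=6n^2/\{\pi^2(n+1)m\}$.

**Theorem 1.** *(i) If $\kappa>1$, every LHD $X(n,m)$ satisfies*

$$
\sum_{i\ne j}(d_{ij}/\bar d-1)^2\ge m(\kappa-1)^2 .
$$

*In particular, an $L_1$-equidistant LHD has $n<\pi^2m/6+1$.*

*(ii) For each $\delta>0$ there is $c_\delta>0$ such that, for large $m$ and $n\ge(\pi^2/6+\delta)m$, we have $\sigma(n,m)\ge c_\delta m^{-1/2}$ and $\varepsilon(n,m)\ge c_\delta/m$.*

*(iii) If $m\ge26$ and $n\ge4m$, then $\varepsilon(n,m)\ge0.002\,m^{-2/3}$.*

*(iv) There is $c_0>0$ such that $\varepsilon(n,m)\ge c_0m^{-1/2}$ for large $m$ and $n\ge m^{3/2}$.*

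Thus the efficiency $1-O(1/m)$ is impossible for every $k\ge4$. Part (iii) adapts the third-moment method for spherical codes (see Balla, 2023), and part (iv) uses Levenshtein's cubic polynomial.

### 2.3 The cost of marginal coupling

Let $n=km$, and divide the levels of $X$ into $k$ slices of $m$ consecutive values. The design $(X,O)$ is marginally coupled if, for each column of $O$ and each component, the runs having that entry meet every slice exactly once in each column of $X$. Let $d_H(O)$ be the minimum Hamming distance of $O$.

**Proposition 1.** *Let $k\ge2$ and $0\le\lambda<m$. If $(X,O)$ is marginally coupled and $d_H(O)\ge m-\lambda$, then*

$$
\frac{d_1(X)}{\bar d}\le\frac{1-1/\{k(k-1)\}}{1-\lambda/\{m(k-1)\}}.
$$

For $k=2$ and $\lambda=o(m)$, the limit $1/2$ agrees with the bound of Wang, Liu and Xiao (2025). From now on we study $X$ on its own.

## 3 Nearly equidistant designs of run size n < π²m/6

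### 3.1 From arrays on a circle to Latin hypercubes

For $y\in\mathbb R/\mathbb Z$, let $\tau(y)\in[0,1]$ be twice the distance from $y$ to the nearest integer. This is the continuous form of the Williams transformation used by Wang, Xiao and Xu (2018). Let $b$ be the even function of period one given by

$$
b(t)=1-6t(1-t)=\frac6{\pi^2}\sum_{j\ge1}\frac{\cos2\pi jt}{j^2},\qquad 0\le t\le1 .
$$

The next identities are familiar from tent-transformed lattice rules (compare Dick, Nuyens and Pillichshammer, 2014).

**Lemma 2.** *For all $y,y',t$ and every positive integer $q$,*

$$
3|\tau(y)-\tau(y')|=1-b(y-y')-b(y+y')+\tfrac12b(2y)+\tfrac12b(2y'),\tag{1}
$$

$$
\sum_{c=1}^{q-1}b(t+c/q)=b(qt)/q-b(t).\tag{2}
$$

A *$q$-array* is an array $Y=(y_{\omega\ell})$ over $\mathbb R/\mathbb Z$, with a finite row set $\Omega$ and $m$ columns, in which each column is a multiset union of cosets of $q^{-1}\mathbb Z/\mathbb Z$. We turn it into an LHD by a randomized level expansion, in the spirit of Xiao and Xu (2018).

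**Step 1.** Draw distinct rows $\omega_1,\dots,\omega_n$ uniformly at random.

**Step 2.** Put $U_{\omega\ell}=\tau(y_{\omega\ell}+\xi_{\omega\ell})$, where the $\xi_{\omega\ell}$ are independent and uniform on $[-1/(2q),1/(2q)]$.

**Step 3.** In each column, replace the $n$ selected values by their ranks.

For a uniformly random row $\omega$, each $U_{\omega\ell}$ is uniform on $[0,1]$. Three quantities control the resulting design.

- The folded distance is $\rho(\omega,\omega')=\sum_\ell|\tau(y_{\omega\ell})-\tau(y_{\omega'\ell})|$.
- The number $h\le m$ is the largest number of entries in one row at distance less than $1/(2q)$ from $\{0,1/2\}$.
- The number $V$ is the supremum, over intervals $I_1,\dots,I_m$, of the variance of $\sum_\ell1\{U_{\omega\ell}\in I_\ell\}$ for a uniformly random $\omega$.

**Lemma 3.** *Let $4\le n\le|\Omega|$. With positive probability, Steps 1–3 give an LHD such that, for all $i\ne j$,*

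$$
-\frac{2h}q-CR\le\frac{d_{ij}}{n+1}-\rho(\omega_i,\omega_j)\le\frac{2m}q+CR,
$$

*where*

$$
R=\sqrt{\frac{V\log n}{n}}+\frac{m\log n}{n}+\frac{\sqrt{m\log n}}q .
$$

### 3.2 A construction from primitive vectors

Let $L\ge4$ be even. Call $v\in\mathbb Z_L^2$ primitive if $\gcd(v_1,v_2,L)=1$. Let $\mathcal P$ contain one vector from each pair $\pm v$ of primitive vectors. Let $\mathcal I$ contain one vector from each pair $\pm x$ in $\mathbb Z_L^2$ with $2x\ne0$. With $K=|\mathcal P|$, we have

$$
\frac{|\mathcal I|}K=\Big(1-\frac4{L^2}\Big)\prod_{p\mid L}\Big(1-\frac1{p^2}\Big)^{-1},\tag{3}
$$

where the product is over primes. Along $L=t!$, this ratio tends to Euler's product for $\pi^2/6$.

**Lemma 4.** *For $z\in\mathbb Z_L^2$, we have $\sum_{v\in\mathcal P}b(v\cdot z/L)=K\,1\{z=0\}$.*

For a prime $q>L$, define a $q$-array with rows $(x,a)\in\mathcal I\times\mathbb F_q$, columns $(v,c)\in\mathcal P\times\mathbb F_q^*$, and entries

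$$
y_{(x,a),(v,c)}=ca/q+v\cdot x/L.\tag{4}
$$

**Theorem 2.** *Fix $\delta>0$, and let $m\le n\le(\pi^2/6-\delta)m$. Then $\sigma(n,m)=O(m^{-0.73})$. For infinitely many $m$, the bound improves to $O(m^{-1}\log^{3/2}m)$.*

Together with Theorem 1(ii), this shows that the threshold $\pi^2/6$ is sharp.

**Example 1.** For $L=6$, we have $K=12$ and $|\mathcal I|=16$. With $q=7$, the array (4) has 112 rows and only 72 columns. Its folded distances are $24$ when $x\ne x'$ and $24+24/7$ when $x=x'$. For $L=24$, $120$ and $840$, the ratio (3) is about $1.490$, $1.562$ and $1.595$.

The same threshold governs the uniform projection criterion $\phi(X)$ of Sun, Wang and Xu (2019), the average squared centered $L_2$-discrepancy of the two-factor projections. Let $\phi_{\rm LB}$ be their lower bound, which equidistant designs attain.

**Corollary 1.** *Fix $\delta>0$. The gap $\min_X\phi(X)-\phi_{\rm LB}$ is $O(m^{-1.46})$ for $m\le n\le(\pi^2/6-\delta)m$. For large $m$ and $n\ge(\pi^2/6+\delta)m$, it is at least $c'_\delta/m$ for some $c'_\delta>0$.*

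## 4 Optimal designs of run size n = km

### 4.1 The case k ≥ 4

We replace each symbol of a linear code by a row of a small equidistant design. This is code concatenation, which Li, Liu and Tang (2021) used for maximin designs.

Let $q\ge7$ be prime, and let $\mathcal C$ be a linear space of functions from a set $\mathcal S$ to $\mathbb F_q$. Choose $\theta\in[0,1/4]$ with

$$
q^2b(2\theta)=b(2q\theta).\tag{5}
$$

Such a $\theta$ exists by the intermediate value theorem. It is a real-valued version of the shift tuned by Wang, Xiao and Xu (2018). Take rows $f\in\mathcal C$, columns $(s,c)\in\mathcal S\times\mathbb F_q^*$, and entries

$$
y_{f,(s,c)}=cf(s)/q+\theta.\tag{6}
$$

**Lemma 5.** *Let $N=|\mathcal S|\le q^2$ and $t\ge1$. Suppose that evaluations at any two distinct points are linearly independent on $\mathcal C$, and that every nonzero $f\in\mathcal C$ has at most $N/q+t$ zeros. If $m=N(q-1)\le n\le|\mathcal C|$ and $q\ge\log n$, then $m\,\varepsilon(n,m)\le Ctq$.*

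We apply the lemma to Reed–Solomon codes and to the affine part of the classical ovoid code (see Calderbank and Kantor, 1986). Several such designs are then placed side by side to reach an arbitrary $m$.

**Theorem 3.** *(i) For $m\le n\le m^{4/3}/20$, we have $\varepsilon(n,m)=O(m^{-2/3})$. If also $n\ge4m$, then $\varepsilon(n,m)=\Theta(m^{-2/3})$.*

*(ii) For fixed $\alpha$ and $m\le n\le m^\alpha$, we have $\varepsilon(n,m)=O(m^{-1/2})$. If also $n\ge m^{3/2}$, then $\varepsilon(n,m)=\Theta(m^{-1/2})$.*

### 4.2 The case k ≤ 3

The maximin criterion penalizes only short distances. This allows us to double the ratio (3) by keeping half of the columns of a larger array. The resulting errors are character sums, and we arrange that every large one lengthens a distance.

Let $8\mid L$, let $q$ be a large prime, and let $\chi$ be the quadratic character of $\mathbb F_q$, with $\chi(0)=0$.

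**Step 1′.** Choose $\mathcal P$ to be a union of residue classes modulo $L/2$. In each class, give two of the four vectors the sign $\zeta_v=1$ and the other two the sign $\zeta_v=-1$. Put

$$
H(z)=\sum_{v\in\mathcal P}\zeta_v\sum_{c\in\mathbb F_q^*}\chi(c)\,b(c/q+v\cdot z/L).
$$

**Step 2′.** Order $\mathcal I$. Choose nonzero $\beta_x\in\mathbb F_q$, for $x\in\mathcal I$, so that whenever $x'$ precedes $x$,

$$
\beta_x\pm\beta_{x'}\ne0,\qquad\chi(\beta_x\pm\beta_{x'})\,H(x\pm x')\le0\tag{7}
$$

for both choices of the sign.

**Step 3′.** Take as rows the pairs $(x,f)$ with $x\in\mathcal I$ and $f(s)=\beta_xs^2+a_1s+a_0$, where $a_0,a_1\in\mathbb F_q$. Take as columns the triples $(v,s,c)\in\mathcal P\times\mathbb F_q\times\mathbb F_q^*$ with $\chi(c)=\zeta_v$. Apply Steps 1–3 to the entries $cf(s)/q+v\cdot x/L$.

**Theorem 4.** *Fix $\delta>0$, and let $m\le n\le(\pi^2/3-\delta)m$. Then $\varepsilon(n,m)=O(m^{-0.745})$. For infinitely many $m$, the bound improves to $O(m^{-3/4}\sqrt{\log m})$.*

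Since $\pi^2/3>3$, the theorem covers $k=1,2,3$. Hence $k=4$ is the first integer for which the loss has order $m^{-2/3}$.

**Example 2.** For $k=2$ and $q=2m+1$ prime, half of a leave-one-out Williams design attains the order in Theorem 1(ii). Take the entries $ca/q+1/4$, for $a\in\mathbb F_q^*$ and $1\le c\le m$. Equations (1) and (2) give $3\rho\ge m+m/q$ for distinct rows. The folded values in a column form a grid of spacing $1/q$ with one point missing. Ranking them directly therefore gives $d_{ij}\ge q\rho-m\ge\bar d-m$. So $\varepsilon(2m,m)=\Theta(1/m)$ for these $m$.

## 5 Discussion

We have found the order of the smallest maximin loss for every fixed $k\ge4$, shown that the loss is of smaller order for $k\le3$, and located the threshold for near-equidistance.

Several questions remain. For $k=3$, our bounds $m^{-1}$ and $m^{-0.745}$ do not meet. We have not determined the order of the loss for $n$ between $m^{4/3}$ and $m^{3/2}$, and we have not treated the $L_2$-distance. Theorem 2 gives nearly equidistant LHDs; whether exactly equidistant ones exist with $n/m$ close to $\pi^2/6$ is open.

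The constructions are asymptotic and their constants are large. For instance, $k=3$ uses $L=120$. Versions for moderate $m$ would be valuable, as would marginally coupled designs that match Proposition 1.

## Appendix A. Quoted results

**(A1)** For all large $x$, the interval $[x-x^{0.525},x]$ contains a prime (Baker, Harman and Pintz, 2001).

**(A2)** Every large odd integer $M$ is a sum of nine cubes of primes, each prime being $(1+o(1))(M/9)^{1/3}$. This is the almost-equal form of Hua's theorem (Lü and Xu, 2007).

**(A3)** Let $q$ be an odd prime. For every integer $j$, we have $|\sum_c\chi(c)e^{2\pi ijc/q}|\le\sqrt q$. If $g$ is a quadratic with leading coefficient $\beta\ne0$, then $\sum_s\chi(g(s))$ equals $-\chi(\beta)$ or $(q-1)\chi(\beta)$ (Lidl and Niederreiter, 1997, Chapter 5).

**(A4)** Fix $t$. For all large primes $q$ and all distinct $\gamma_1,\dots,\gamma_t\in\mathbb F_q$, the vector $(\chi(\beta-\gamma_l))_{l\le t}$ takes every value in $\{\pm1\}^t$ as $\beta$ varies. This is the standard consequence of Weil's bound used by Graham and Spencer (1971).

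**(A5)** For an LHD,

$$
\phi(X)=\frac{\sum_{i,j}d_{ij}^2-\frac2n\sum_i(\sum_jd_{ij})^2}{4m(m-1)n^4}+\text{a function of }(n,m).
$$

The bound $\phi_{\rm LB}$ results from setting $d_{ij}=\bar d$ for all $i\ne j$ (Sun, Wang and Xu, 2019).

## Appendix B. Proofs

### Proof of Lemma 1

Write $\mathcal D=\sum_\ell\mathcal D_\ell$ as a sum over the factors. Fix $\ell$, and order the runs so that its values are $z_1<\dots<z_N$. For $u\perp\mathbf 1$, put $S_t=u_1+\dots+u_t$. Writing each distance as a sum of consecutive gaps gives

$$
-u^\top\mathcal D_\ell u=2\sum_{t=1}^{N-1}(z_{t+1}-z_t)S_t^2\ge2\sum_{t=1}^{N-1}S_t^2 .
$$

This proves semidefiniteness.

Let $u^{(\ell)}$ have entries $\sqrt{2/N}\cos\{\pi(i-1/2)/N\}$ in this order. It is a unit vector in $\mathbf 1^\perp$, and its partial sums are

$$
S_t=\sqrt{2/N}\,\frac{\sin(\pi t/N)}{2\sin(\pi/2N)} .
$$

Hence $-u^{(\ell)\top}\mathcal D_\ell u^{(\ell)}\ge1/\{2\sin^2(\pi/2N)\}\ge2N^2/\pi^2$.

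Take an $m$-dimensional subspace of $\mathbf 1^\perp$ containing $u^{(1)},\dots,u^{(m)}$, with orthonormal basis $v_1,\dots,v_m$. By semidefiniteness, each $-\mathcal D_\ell$ has trace at least $2N^2/\pi^2$ on this subspace. Summing over $\ell$ completes the proof. ∎

### Proof of Theorem 1

**(i)** Let $E=\mathcal D/\bar d-\mathbf 1\mathbf 1^\top+I$. Its diagonal is zero, and its other entries are $d_{ij}/\bar d-1$. The condition $\kappa>1$ implies $n>m$, so Lemma 1 gives $\sum_lv_l^\top Ev_l\le-m(\kappa-1)$. By the Cauchy–Schwarz inequality,

$$
\|E\|_F^2\ge\sum_l(v_l^\top Ev_l)^2\ge m(\kappa-1)^2.\tag{8}
$$

An equidistant design thus has $\kappa\le1$, and so $n-1<n^2/(n+1)\le\pi^2m/6$.

**Setup for (ii)–(iv).** Let $X$ be a maximin design and write $\varepsilon=\varepsilon(n,m)$. The matrix

$$
A=\mathcal D/\bar d-(1-\varepsilon)(\mathbf 1\mathbf 1^\top-I)
$$

is nonnegative and has zero diagonal. Its row sums $r_i$ total $\varepsilon n(n-1)$. For $T>1$, let $S=\{i:r_i\le T\varepsilon n\}$. Then $N=|S|\ge(1-1/T)n$. Put

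$$
\kappa_S=\frac{6N^2}{\pi^2(n+1)m}\ge(1-1/T)^2\kappa .
$$

In each case below $\kappa_S>1$, which implies $N>m$. Let $B$ be the principal submatrix of $A$ on $S$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_N$. They have three properties.

- **(a)** Every $|\lambda_i|\le T\varepsilon n$, by the bound on the row sums.
- **(b)** We have $\lambda_2\le1$, because $u^\top Bu\le\|u\|^2$ on $\mathbf 1^\perp$ by Lemma 1.
- **(c)** The $m$ smallest eigenvalues have mean at most $1-\kappa_S$. This follows from Lemma 1, applied to the runs in $S$, and Ky Fan's minimum principle.

**(ii)** For a large $T=T(\delta)$ and large $m$, we have $\kappa\ge\kappa_S\ge1+\delta/2$. Hence $\kappa-1\ge\kappa_S-1\ge c\,n/m$ for some $c>0$ depending on $\delta$. Inequality (8) holds for every LHD, so $\sigma(n,m)\ge(\kappa-1)\sqrt m/n\ge cm^{-1/2}$. Properties (a) and (c) give $T\varepsilon n\ge\kappa_S-1$, so $\varepsilon\ge c/(Tm)$.

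**(iii)** Take $T=100$ and $k=n/m\ge4$. Since $n\ge104$, we have $\kappa_S\ge0.59k$.

Let $\psi(x)=4x^3-3x$. Define $\tilde\psi(x)=\psi(x)$ for $x\le-1/2$ and $\tilde\psi(x)=1$ otherwise. Then $\tilde\psi$ is concave and nondecreasing, and $\psi\le\tilde\psi\le1$ on $(-\infty,1]$.

As $B$ is nonnegative with zero diagonal, $\operatorname{tr}\psi(B)=4\operatorname{tr}B^3\ge0$ and $\lambda_1\ge0$. Use (b), and apply Jensen's inequality to the eigenvalues in (c). This gives

$$
0\le4\lambda_1^3+(n-m)-m\,\psi(t),\qquad t=0.59k-1 .
$$

Here $t\ge0.34k\ge1.36$, so $\psi(t)\ge2.37t^3\ge0.093k^3$. Also $k-1\le3k^3/64\le0.047k^3$. Therefore $4\lambda_1^3\ge0.046\,mk^3$, and $\lambda_1\ge0.22\,km^{1/3}$. By (a), $\lambda_1\le100\varepsilon km$, which proves (iii).

**(iv)** Keep $T=100$ and put $\eta=200\varepsilon$. We may assume $\eta\le m^{-1/2}$. With $\Pi=I-\mathbf 1\mathbf 1^\top/n$, the matrix $G=-\Pi\mathcal D\Pi/\bar d$ is positive semidefinite. Its entries are

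$$
G_{ij}=(1-2\varepsilon)(1-1/n)+(r_i+r_j)/n-d_{ij}/\bar d .
$$

Thus $G_{ij}\le\eta$ for distinct $i,j\in S$, and $0\le G_{ii}\le2$ for $i\in S$.

In the following sums, $i$ and $j$ are distinct elements of $S$. Semidefiniteness and Schur's product theorem give $\sum G_{ij}\ge-2n$ and $\sum G_{ij}^3\ge-8n$. On vectors of sum zero, $G$ and $-\mathcal D/\bar d$ have the same quadratic form. So Lemma 1 for $S$ gives, as in (8),

$$
\sum G_{ij}^2\ge m\kappa_S^2-4n\ge\frac{n^2}{3m}
$$

for large $m$.

Put $a=30m^{-1/2}$, so that $a\ge2\eta$. For $t\le\eta$,

$$
0\le(\eta-t)(t+a)^2=-t^3-(2a-\eta)t^2-a(a-2\eta)t+\eta a^2 .
$$

Summing over $t=G_{ij}$ and dividing by $n^2$ gives

$$
\eta a^2\ge\frac a{3m}-\frac{8+2a^2}n\ge m^{-3/2}
$$

for large $m$. Hence $\eta\ge m^{-1/2}/900$. ∎

### Proof of Proposition 1

Choose a run $i$ uniformly. Choose a column of $O$ uniformly, and let $l$ be uniform among the other $k-1$ runs that agree with $i$ in that column. Given $i$, let $l'$ be an independent copy of $l$. Two runs agree in at most $\lambda$ columns, so $\Pr(l=l')\le\lambda/\{m(k-1)\}$. Since $\mathbb E\,d_{ll'}\ge\Pr(l\ne l')\,d_1(X)$, it suffices to bound $\mathbb E\,d_{ll'}$.

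Fix a column $x$ of $X$, and put $F_i(t)=\Pr(x_l\le t\mid i)$. Let $w_s(t)$ be the fraction of slice $s$ lying at or below $t$. By marginal coupling, given that $x_i$ is in slice $s$, the run $l$ is uniform outside that slice. Hence

$$
\mathbb E\{F_i(t)\mid s\}=\frac{kt/n-w_s(t)}{k-1}.
$$

It follows that $\mathbb EF_i(t)=t/n$ and $\operatorname{Var}F_i(t)\ge\operatorname{Var}_sw_s(t)/(k-1)^2$. Moreover,

$$
2\sum_t\operatorname{Var}_sw_s(t)=\frac{n^2-1}{3n}-\frac{m^2-1}{3m}\ge\frac{n-m}3 .
$$

Therefore

$$
\mathbb E|x_l-x_{l'}|=2\sum_t\Big\{\frac tn\Big(1-\frac tn\Big)-\operatorname{Var}F_i(t)\Big\}\le\frac n3\Big\{1-\frac1{k(k-1)}\Big\}.
$$

Summing over the $m$ columns proves the result. ∎

### Proof of Lemma 2

Both sides of (1) are even and periodic in each variable, so we may assume $y,y'\in[0,1/2]$. Substituting the quadratic formula for $b$ turns the right side into $6|y-y'|$, which is the left side. For (2), sum the Fourier series over $c=0,\dots,q-1$. Only frequencies divisible by $q$ remain, and they give $b(qt)/q$. ∎

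### Proof of Lemma 3

Fix $i\ne j$, and put $W=\sum_\ell|U_{\omega_i\ell}-U_{\omega_j\ell}|$. Each $U_{\omega\ell}$ is within $1/q$ of $\tau(y_{\omega\ell})$. Its mean equals $\tau(y_{\omega\ell})$, except for at most $h$ entries in each row. Given the two labels, we therefore have

$$
\rho(\omega_i,\omega_j)-2h/q\le\mathbb EW\le\rho(\omega_i,\omega_j)+2m/q,
$$

where the lower bound uses Jensen's inequality. The $m$ terms of $W$ are independent, and each has range at most $4/q$. By Hoeffding's inequality, $|W-\mathbb EW|\le C\sqrt{m\log n}/q$ with probability at least $1-n^{-3}$.

Now condition on these two labels and on their values $U$. Let $Z_l$ count the columns in which run $l$ lies strictly between runs $i$ and $j$. There are almost surely no ties, so

$$
d_{ij}=m+\sum_{l\ne i,j}Z_l .
$$

For a uniform row of $\Omega$ with fresh perturbations, this count lies in $[0,m]$, has mean $W$, and has variance at most $V$. Excluding $\omega_i$ and $\omega_j$ changes the mean by at most $2m/(|\Omega|-2)$ and leaves the variance at most $2V$.

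By Maclaurin's inequality for elementary symmetric means, the moment generating function of $\sum Z_l$ is at most its value under sampling with replacement. Bernstein's inequality therefore applies. With probability at least $1-n^{-3}$,

$$
|d_{ij}-(n+1)W|\le C\big(\sqrt{nV\log n}+m\log n\big).
$$

A union bound over the $\binom n2$ pairs finishes the proof. ∎

### Proof of Lemma 4

Let $\mu$ be the Möbius function. Inclusion–exclusion gives

$$
\sum_{v\ \text{primitive}}e^{2\pi ij\,v\cdot z/L}=\sum_{d\mid L}\mu(L/d)\,d^2\,1\{jz\equiv0\bmod d\}.
$$

The congruence holds exactly when $d/\gcd(d,z_1,z_2)$ divides $j$. Multiplying by $6/(\pi^2j^2)$ and summing over $j\ge1$, we obtain

$$
\sum_{v\ \text{primitive}}b(v\cdot z/L)=\sum_{d\mid L}\mu(L/d)\gcd(d,z_1,z_2)^2 .
$$

The right side is the product, over the prime powers $p^e$ exactly dividing $L$, of

$$
\gcd(p^e,z_1,z_2)^2-\gcd(p^{e-1},z_1,z_2)^2 .
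$$

If $z\ne0$, one of these factors vanishes. As $b$ is even, the sum over $\mathcal P$ also vanishes. For $z=0$, each of its $K$ terms equals one. ∎

### Proof of Theorem 2

Fix $L$ so that the ratio (3) exceeds $\pi^2/6-\delta/2$. Let $q$ be the largest prime with $m_0=K(q-1)\le m$. By (A1), $m-m_0=O(m^{0.525})$. For large $m$, the array (4) therefore has at least $n$ rows.

**Distances.** For $a\in\mathbb F_q$ and $z\in\mathbb Z_L^2$, define

$$
F(a,z)=\sum_{v\in\mathcal P}\sum_{c\in\mathbb F_q^*}b(ca/q+v\cdot z/L).
$$

Since $q$ is invertible modulo $L$, equation (2) and Lemma 4 give

$$
F(a,z)=\begin{cases}0,&z\ne0,\\(q-1)K,&z=0,\ a=0,\\-(1-1/q)K,&z=0,\ a\ne0.\end{cases}\tag{9}
$$

For $x,x'\in\mathcal I$, the vectors $x+x'$, $2x$ and $2x'$ are nonzero. By (1), distinct rows $(x,a)$ and $(x',a')$ thus satisfy

$$
3\rho=m_0-F(a-a',x-x')\in[m_0,m_0+K].
$$

**Variance.** Given $x$, each $U$ is still uniform. The conditional mean of the count that defines $V$ therefore does not depend on $x$, and it suffices to bound the conditional variance. Given $a$ as well, the count is a sum of independent indicators and has variance at most $m_0$. Its mean is $\sum_{v,c}w_{v,c}(ca)$, where

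$$
w_{v,c}(u)=\Pr\{\tau(u/q+v\cdot x/L+\xi)\in I_{v,c}\}.
$$

The preimage of an interval under $\tau$ consists of at most two arcs. Hence $w_{v,c}$ has cyclic total variation at most 4 on $\mathbb F_q$. Summation by parts bounds its normalized Fourier coefficients by $1/|j|$, for $0<|j|<q/2$.

For fixed $j$, the functions $a\mapsto e^{2\pi ijca/q}$, with $c\in\mathbb F_q^*$, are orthonormal. By the triangle inequality over $v$ and $j$, the standard deviation of $\sum_{v,c}w_{v,c}(ca)$ over $a$ is at most

$$
K\sum_{0<|j|<q/2}\frac{\sqrt q}{|j|}=O(\sqrt q\log q).
$$

Thus $V=O(m\log^2m)$.

**Conclusion.** Lemma 3 gives an LHD with $m_0$ columns in which every $d_{ij}/(n+1)$ equals $m_0/3+O(\log^{3/2}m)$. This proves the second assertion, for $m=m_0$.

In general, append $r=m-m_0$ independent random permutations. By Hoeffding's inequality and a union bound, some choice adds $(n+1)\{r/3+O(\sqrt{r\log n})\}$ to every distance. Hence $\sigma(n,m)=O(m^{-0.7375}\sqrt{\log m})=O(m^{-0.73})$. ∎

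### Proof of Corollary 1

Use $E$ and $\Pi$ from the proof of Theorem 1. Substituting in (A5), and using $\mathbf 1^\top E\mathbf 1=0$, gives

$$
\phi(X)-\phi_{\rm LB}=\frac{\bar d^{\,2}\,\|\Pi E\Pi\|_F^2}{4m(m-1)n^4}.
$$

The right side has the order of $\|\Pi E\Pi\|_F^2/n^2$. For the design of Theorem 2, this is $O(m^{-1.46})$. The vectors in (8) lie in $\mathbf 1^\perp$, so $\|\Pi E\Pi\|_F^2\ge m(\kappa-1)^2$ whenever $\kappa>1$. Above the threshold $\kappa-1\ge c\,n/m$, which gives the lower bound. ∎

### Proof of Lemma 5

Each $f(s)$ is uniform for a uniform $f\in\mathcal C$, so (6) is a $q$-array. By (2) and (5),

$$
\sum_{c\in\mathbb F_q^*}b(ca/q+2\theta)=(q-1)b(2\theta)
$$

for every $a\in\mathbb F_q$, including $a=0$. Hence the last three terms of (1) cancel on summing over $c$. For distinct $u,u'\in\mathbb F_q$, this leaves

$$
3\sum_c|\tau(cu/q+\theta)-\tau(cu'/q+\theta)|=q-1/q .
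$$

Distinct rows therefore satisfy

$$
3\rho\ge(N-N/q-t)(q-1/q)\ge m-(t+1)q .
$$

By (5), $|b(2\theta)|\le q^{-2}$. This forces $\theta\ge1/(2q)$, since otherwise $b(2\theta)>1-6/q>q^{-2}$. So entries with $f(s)=0$ are not counted by $h$. For every other $s$, at most two values of $c$ are counted. Thus $2h/q\le4N/q\le4q$.

Group the columns by $s$. The $N$ group counts are pairwise independent and lie in $[0,q]$, so $V\le Nq^2\le2mq$. Using $m\le n$, $m\le q^3$ and $\log n\le q$, we get $R\le Cq$. Lemma 3 now gives $3d_1(X)/(n+1)\ge m-Ctq$. ∎

### Proof of Theorem 3

The lower bounds are in Theorem 1. For the upper bounds, write $\Delta(n,m)=m\,\varepsilon(n,m)$. Clearly $\Delta(n,m)\le m$. Placing two designs side by side gives

$$
\Delta(n,m_1+m_2)\le\Delta(n,m_1)+\Delta(n,m_2).\tag{10}
$$

**(ii)** Let $t=\lceil4\alpha\rceil$. While the number $r$ of columns still to be built is at least $\sqrt m$, choose a prime $q\in[\sqrt r/2,\sqrt r]$. Let $\mathcal C$ consist of the polynomials of degree at most $t$ on $\mathcal S=\mathbb F_q$. Since $q\ge m^{1/4}/2$, for large $m$ we have $q>t$, $q\ge\max(7,\log n)$ and $|\mathcal C|=q^{t+1}\ge n$.

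Lemma 5 supplies $q(q-1)\ge r/5$ columns, and they contribute $O(\sqrt r)$ to $\Delta$. The successive values of $r$ decrease geometrically. The last columns, fewer than $\sqrt m$ in number, contribute at most $\sqrt m$. By (10), $\Delta(n,m)=O(\sqrt m)$.

**(i)** For a prime $q$, choose a nonsquare $\gamma\in\mathbb F_q$. On $\mathcal S=\mathbb F_q^2$, let $\mathcal C$ consist of the $q^4$ functions

$$
f(s)=a_3(s_1^2-\gamma s_2^2)+a_2s_2+a_1s_1+a_0 .
$$

The form $s_1^2-\gamma s_2^2$ is the norm from $\mathbb F_{q^2}$. It takes the value zero once and every other value $q+1$ times. Completing the square shows that $f$ has at most $q+1$ zeros when $a_3\ne0$. When $a_3=0$, a nonzero $f$ has at most $q$ zeros. Lemma 5 with $t=1$ therefore gives

$$
\Delta(n,q^3-q^2)\le Cq\qquad\text{for }q^3-q^2\le n\le q^4\text{ and large }q .
$$

Let $M$ be the odd one of $m-1$ and $m$. By (A2), $M=q_1^3+\dots+q_9^3$ with primes $q_j\sim(m/9)^{1/3}$. Since $9^{4/3}<20$, we have $n\le q_j^4$ for large $m$. The nine corresponding designs contribute $O(m^{1/3})$ to $\Delta$.

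There remain $r=\sum q_j^2+m-M=\Theta(m^{2/3})$ columns. As $r\le n\le r^3$, part (ii) gives $\Delta(n,r)=O(m^{1/3})$. Now (10) proves (i). ∎

### Proof of Theorem 4

Fix $L$, divisible by 8, so that $2|\mathcal I|/K>\pi^2/3-\delta/2$.

**The steps can be carried out.** Every prime divisor of $L$ divides $L/2$, so primitivity depends only on the class modulo $L/2$. A primitive $v$ is not congruent to $-v$ modulo $L/2$, since otherwise $L/4\ge2$ would divide both coordinates. Thus $\mathcal P$ can be chosen as in Step 1′.

In Step 2′, choose the $\beta_x$ in order. At each stage, the points $0$ and $\pm\beta_{x'}$, for the earlier $x'$, are distinct and bounded in number. So (A4) provides a nonzero $\beta_x$ satisfying (7).

Varying $a_0$ shows that Step 3′ defines a $q$-array. It has $|\mathcal I|q^2$ rows and $m_0=Kq(q-1)/2$ columns.

**Distances.** The value of $v\cdot2x/L$ modulo one depends only on $v$ modulo $L/2$, and the signs in each class sum to zero. The Fourier coefficients of $b$ are nonnegative and sum to one, so the Gauss sum bound in (A3) also applies. These two facts give

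$$
H(2x)=0\quad\text{for all }x\in\mathbb Z_L^2,\qquad|H(z)|\le K\sqrt q.\tag{11}
$$

For a polynomial $g$, let $\Phi(z,g)$ be the sum of $b(cg(s)/q+v\cdot z/L)$ over all columns $(v,s,c)$. For $c\ne0$, the indicator of $\chi(c)=\zeta_v$ equals $\{1+\zeta_v\chi(c)\}/2$. Hence

$$
\Phi(z,g)=\frac12\sum_sF(g(s),z)+\frac12H(z)\sum_s\chi(g(s)).\tag{12}
$$

By (9) and (11), $\Phi(2x,g)=0$ for every $x\in\mathcal I$ and every $g$. For distinct rows $(x,f)$ and $(x',f')$, equation (1) therefore becomes

$$
3\rho=m_0-\Phi(x-x',f-f')-\Phi(x+x',f+f').
$$

Suppose first that $x=x'$. The last term vanishes. The polynomial $f-f'$ is nonzero and has at most one root, and $H(0)=0$. So (9) and (12) give $\Phi(0,f-f')\le K/2$.

Otherwise, by symmetry, assume that $x'$ precedes $x$. Both vectors $z=x\pm x'$ are nonzero, so the first sum in (12) vanishes. The polynomial $f\pm f'$ is quadratic, with leading coefficient $\beta=\beta_x\pm\beta_{x'}$. By (A3),

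$$
\Phi(z,f\pm f')\in\Big\{-\tfrac12\chi(\beta)H(z),\ \tfrac12(q-1)\chi(\beta)H(z)\Big\}.
$$

The second value is nonpositive by (7). The first is at most $K\sqrt q/2$ by (11). In all cases,

$$
3\rho\ge m_0-K\sqrt q .
$$

**Ranking.** Each $f$ has at most two roots, which account for at most $Kq$ columns. For every other pair $(v,s)$, at most two values of $c$ are counted by $h$. Thus $h\le3Kq$.

Given $x$, each $U$ is uniform and the values $f(s)$ are pairwise independent. Grouping the columns by $s$ gives $q$ pairwise independent counts in $[0,Kq]$, so $V\le K^2q^3$. For $m_0\le n\le|\mathcal I|q^2$, we obtain $R=O(\sqrt{q\log q})$. By Lemma 3,

$$
\Delta(n,m_0)=O\big(m_0^{1/4}\sqrt{\log m_0}\big).
$$

This proves the second assertion.

**Arbitrary $m$.** Take the largest prime $q$ with $m_0\le m-m^{0.765}$. By (A1),

$$
r=m-m_0=m^{0.765}+O(m^{0.7625}).
$$

For large $m$, we have $m_0\le n\le|\mathcal I|q^2$ and $r\le n\le r^{4/3}/20$. Theorem 3(i) gives $\Delta(n,r)=O(m^{0.255})$. By (10), $\Delta(n,m)=O(m^{0.255})$, that is, $\varepsilon(n,m)=O(m^{-0.745})$. ∎
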